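\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\Db}{\overline{\mathcal D}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SR}{\operatorname{SR}}

\title{Long-Run Sharpe Ratios under Reflected Factor Dynamics: Loss of Ergodicity, Convex Domains, and Critical Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a long-horizon mean--variance investor forgets the initial state of the market. Portfolios lie in a closed cone, the coefficients are time-homogeneous and Lipschitz, and the factor is a nondegenerate diffusion reflected in a smooth bounded domain. Although the factor mixes exponentially fast, the exponential growth rate of the stochastic Riccati solution can depend on its starting point. With a constant interest rate, so can that of the maximal Sharpe ratio. We prove that an exponential turnpike theorem holds for all markets with constant correlations if and only if the domain is convex. Every nonconvex domain carries a long-only market with no state-independent growth rate. For one factor and arbitrary correlations, we prove convergence to the unique solution of a generalized ergodic problem, in which the ergodic constant becomes a function that can change only where the best portfolio--factor correlation equals $1/\sqrt2$. Even for smooth coefficients this function can be a Cantor staircase. Where it jumps and the correlation crosses $1/\sqrt2$ transversally, the hedging demand at horizon $T$ forms a spike of height of order $T^2$ and width of order $1/T$, with an explicit profile.
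\end{abstract}

\section{Introduction}

Under cone constraints and random coefficients, mean--variance (MV) portfolio selection is solved by the extended stochastic Riccati equations (ESREs) of Hu and Zhou \cite{HZ}. Huang, Shao, and Zhang \cite{HSZ} recently proposed to drive the coefficients by a factor reflected in a bounded domain. For a fixed horizon, they identified the logarithm of the Riccati solution with the unique viscosity solution of a semilinear Neumann problem, and they designed a deep solver for it.

A nondegenerate reflected diffusion forgets its starting point exponentially fast. It is natural to ask whether the investor does too: as the horizon grows, does the best attainable Sharpe ratio grow at a rate that is independent of the initial state?

The existing theory suggests that it does. Ergodic Neumann problems and the corresponding large-time limits were studied by Barles and Da Lio \cite{BDL}, Da Lio \cite{DL}, and Richou \cite{Ri}. Hu and Madec \cite{HM} obtained exponential convergence on convex domains for generators that are globally Lipschitz in the gradient. Dom\'inguez-de-Tena and Souplet \cite{DS} treat the unforced Neumann problem with superlinear gradient terms. In portfolio theory, Guasoni and Robertson \cite{GR} and Robertson and Xing \cite{RX} obtain long-run limits for quadratic equations of power-utility type, whose quadratic part has a fixed sign, and Liang and Zariphopoulou \cite{LZ} solve constrained ergodic equations for strongly dissipative factors. Lin and Touzi \cite{LT} treat ergodic linear--quadratic control with random coefficients and a coercive running cost, which the MV problem lacks.

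The MV equation is different because its quadratic part is $(\frac12-\rho^2)|z|^2$, where $\rho$ is the best correlation between an admissible portfolio and the factor move to be hedged. The critical value $\rho=1/\sqrt2$ is known from stochastic volatility models; see Hobson \cite{Ho} and \v Cern\'y and Kallsen \cite{CK}. In the model of \cite{HSZ}, however, $\rho$ depends on both the state and the direction of the move, so both signs can occur in one equation. Failure of ergodicity is known for finite stochastic games and for deterministic differential games, where it is explained by disjoint \emph{dominions}; see Akian, Gaubert, and Hochart \cite{AGH} and Hochart \cite{Hoc}. Saddle-shaped Hamiltonians can also prevent viscous homogenization in unbounded random media \cite{FFZ}. We show that ergodicity can fail for the MV equation on a compact state space with nondegenerate noise.

We obtain three results, under the assumptions of Section~2. First, the turnpike property holds for all markets with constant correlations if and only if the factor domain is convex (Theorem~\ref{thm:convex}). Sufficiency uses a known doubling technique. The new part is that every nonconvex domain, in any dimension, carries a long-only counterexample. Second, for one factor and state-dependent correlations, we find the problem that replaces the ergodic equation, and prove existence, uniqueness, and convergence for it (Theorem~\ref{thm:one}). No sign, coercivity, or transversality condition is imposed. This gives an exact criterion, in terms of correlations alone, for the turnpike property to hold for all excess returns (Corollary~\ref{cor:criterion}). Third, we compute the profile of the hedging demand at a transversal crossing where the growth rate jumps (Theorem~\ref{thm:layer}).

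Section~2 sets up the model. Section~3 treats several factors and the role of convexity. Section~4 treats one factor and ends with solvable examples, and Section~5 lists some open questions. Appendices~\ref{app:gradient} and~\ref{app:one} contain the proofs of the gradient estimate and of the one-factor convergence theorem.

\section{Problem Formulation}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. A star denotes transposition, and $C$ is a constant that may change from line to line. The factor takes values in $\Db\subset\R^n$ and solves
\[
\mathrm dV_t=F(V_t)\dd t+G(V_t)\dd W_t+\nabla\phi(V_t)\dd\zeta_t,\qquad V_0=v,
\]
where $\zeta$ is continuous, nondecreasing, and grows only when $V_t\in\partial\D$. There are a bond and $m$ stocks. A portfolio $\xi$ is admissible if it is progressively measurable, square integrable, and takes values in a given nonempty closed cone $\Gamma\subset\R^m$. Its wealth satisfies
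\[
\mathrm dX_t=\bigl[r(V_t)X_t+\langle\widetilde\mu(V_t),\xi_t\rangle\bigr]\dd t+\langle\sigma(V_t)^*\xi_t,\mathrm dW_t\rangle .
\]
The following assumptions are in force throughout.

\begin{assumption}[Domain]
The set $\D=\{\phi>0\}$ is bounded and connected, where $\phi\in C^\infty(\R^n)$, $\partial\D=\{\phi=0\}$, and $|\nabla\phi|=1$ on $\partial\D$.
\end{assumption}

\begin{assumption}[Coefficients]
The functions $F,G,r,\widetilde\mu,\sigma$ are Lipschitz on $\Db$ and independent of time. For some $\delta>0$ we have $A:=GG^*\ge\delta I_n$ and $\sigma\sigma^*\ge\delta I_m$.
\end{assumption}

This is the time-homogeneous, nondegenerate case of \cite{HSZ} with a smooth boundary, except that we allow $d\ge n$. Define
\[
\theta:=\sigma^*(\sigma\sigma^*)^{-1}\widetilde\mu,\qquad
h(v,z):=\max\{\langle k,z\rangle:\ k\in\sigma(v)^*\Gamma,\ |k|\le1\}.
\]
The function $h$ is nonnegative, and it is positively homogeneous and $1$-Lipschitz in $z$. Minimizing along rays gives
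\begin{equation}\label{eq:inf}
\min_{\xi\in\Gamma}\bigl\{|\sigma^*\xi|^2-2\langle\sigma^*\xi,z\rangle\bigr\}=-h(v,z)^2,
\end{equation}
and every minimizer satisfies $|\sigma^*\xi|=h(v,z)\le|z|$. In particular, $h^2$ is Lipschitz on bounded subsets of $\Db\times\R^d$.

Let $P_-$ be the solution of the ESRE associated with negative wealth, and put $u(T,v):=\log P_-(0)$ for horizon $T$ and initial state $v$. With time measured to the horizon, the Neumann problem of \cite{HSZ} reads
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
&\partial_Tu=\mathfrak F[u]:=\tfrac12\Tr(AD^2u)+H(v,\nabla u)&&\text{in }(0,\infty)\times\D,\\
&\langle\nabla u,\nabla\phi\rangle=0&&\text{on }(0,\infty)\times\partial\D,\\
&u(0,\cdot)=0,
\end{aligned}\right.
\end{equation}
where
\[
H(v,p):=2r+\langle F,p\rangle+\tfrac12|G^*p|^2-h(v,\theta+G^*p)^2 .
\]
The equation for $P_+$ is obtained by replacing $\Gamma$ with $-\Gamma$, so it needs no separate treatment.

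Suppose that $r$ is constant, and let $\SR_T(v)$ be the supremum of $\mathbb E[X_T]/\sqrt{\operatorname{Var}X_T}$ over admissible portfolios with $X_0=0$, where $0/0:=0$. This is the slope of the efficient frontier. By \cite{HZ}, the minimum of $\mathbb E[X_T^2]$ from an initial wealth $x<0$ is $P_-(0)x^2$. Taking $x=-e^{-rT}$, we see that the minimum of $\mathbb E[(X_T-1)^2]$ from $X_0=0$ is $P_-(0)e^{-2rT}$. Optimizing over positive multiples of each portfolio shows that this minimum is also $(1+\SR_T^2)^{-1}$. Hence
\begin{equation}\label{eq:sharpe}
\log\bigl(1+\SR_T(v)^2\bigr)=2rT-u(T,v).
\end{equation}
Our results on $u$ allow $r$ to depend on the state.

For $p\ne0$, the number $\rho(v,p):=h(v,G^*p)/|G^*p|$ is the positive part of the best instantaneous correlation between an admissible portfolio and $\langle p,V\rangle$. The quadratic part of $H$ is
\begin{equation}\label{eq:Q}
Q(v,p):=\bigl(\tfrac12-\rho(v,p)^2\bigr)|G^*p|^2,\qquad |H(v,p)-Q(v,p)|\le C(1+|p|).
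\end{equation}

\begin{proposition}\label{prop:basic}
The function $u$ belongs to $C^{1,2}([0,\infty)\times\Db)$, and $\nabla\partial_Tu$ is continuous for $T>0$. Moreover, $|\partial_Tu|\le M:=\max_{\Db}|H(\cdot,0)|$.
\end{proposition}

\begin{proof}
Replace $p$ in $H$ by its projection onto a large ball. The truncated problem has a globally Lipschitz nonlinearity, and hence a global classical solution by Schauder theory \cite{LSU}. Comparison with $\pm MT$ gives $|u(s,\cdot)|\le Ms$. Comparison of $u(\cdot+s,\cdot)$ with $u$ then gives $|\partial_Tu|\le M$.

Each time slice therefore satisfies the Neumann condition and $|\Tr(AD^2u)|\le C(1+|\nabla u|^2)$, with $C$ independent of the truncation. By Amann and Crandall \cite{AC}, the $C^1$ norm of such a function is bounded in terms of $A$, $\D$, $C$, and its supremum norm. On any bounded time interval the truncation is thus inactive once the ball is large. It\^o's formula and uniqueness for the ESRE identify the solution with $\log P_-$, as in \cite[Theorems 1 and 2]{HSZ}.

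Finally, the difference quotients of $u$ in time are bounded by $M$ and solve linear Neumann problems whose drifts are locally bounded, uniformly in the increment. Parabolic $L^q$ estimates with large $q$ give the continuity of $\nabla\partial_Tu$.
\end{proof}

\begin{definition}
The market has the \emph{turnpike property} if there are $\lambda\in\R$, $\chi\in C^1(\Db)$, and $C,\gamma>0$ such that
\[
\|u(T,\cdot)-\lambda T-\chi\|_{C^1(\Db)}\le Ce^{-\gamma T},\qquad T\ge0.
\]
The market \emph{splits} if there are nonempty open sets $O_1,O_2\subset\D$ such that
\[
\sup_{v\in O_1}\limsup_{T\to\infty}\frac{u(T,v)}T<\inf_{v\in O_2}\liminf_{T\to\infty}\frac{u(T,v)}T .
\]
\end{definition}

If the ergodic Neumann problem $\mathfrak F[\chi]=\lambda$ has a classical solution, then $u=\lambda T+O(1)$ by comparison. It therefore has none in a market that splits.

\section{Several Factors, Splitting, and Convex Domains}

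\subsection{A Criterion for Splitting}

The next proposition uses two regions. At the edge of the first, no portfolio hedges well against a move inward. At the edge of the second, some portfolio hedges well against a move outward. These regions play the role of the dominions in \cite{AGH,Hoc}, and the proof uses logarithmic barriers of the kind found in Lasry and Lions \cite{LL}. All level sets are taken in $\Db$.

\begin{proposition}\label{prop:split}
Fix $F,G,r,\sigma,\Gamma$. Let $f,g\in C^2(\Db)$ each be positive somewhere, with $\{f\ge0\}\cap\{g\ge0\}=\emptyset$. Assume the following.
\begin{enumerate}
\item[(a)] $\langle\nabla f,\nabla\phi\rangle\ge0$ on $\partial\D\cap\{f>0\}$, and $\langle\nabla g,\nabla\phi\rangle\ge0$ on $\partial\D\cap\{g>0\}$.
\item[(b)] $h(v,G^*\nabla f)<|G^*\nabla f|/\sqrt2$ on $\{f=0\}$.
\item[(c)] There is a Lipschitz map $\xi_0:\{g\ge0\}\to\Gamma\setminus\{0\}$ such that $\kappa:=\sigma^*\xi_0/|\sigma^*\xi_0|$ satisfies $\langle\kappa,-G^*\nabla g\rangle>|G^*\nabla g|/\sqrt2$ on $\{g=0\}$.
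\end{enumerate}
For $N\ge0$, let $\widetilde\mu$ be any Lipschitz function equal to $0$ on $\{f\ge0\}$ and to $N\sigma\kappa$ on $\{g\ge0\}$. Then, with $C$ independent of $N$,
\[
\liminf_{T\to\infty}\frac{u}{T}\ge-C\ \text{ on }\{f>0\},\qquad
\limsup_{T\to\infty}\frac{u}{T}\le C-\frac{N^2}2\ \text{ on }\{g>0\}.
\]
In particular, the market splits for large $N$.
\end{proposition}

\begin{proof}
On $\{f>0\}$ we have $\theta=0$. For $k>0$, the function $\chi_1:=k\log f+\phi$ satisfies
\[
f^2\mathfrak F[\chi_1]=k^2Q(v,\nabla f)-\tfrac k2|G^*\nabla f|^2+O(f).
\]
By (b) we can fix $k$ so that this is positive near $\{f=0\}$. Hence $\mathfrak F[\chi_1]>-C$ on $\{f>0\}$.

The function $u-\chi_1+CT$ tends to $+\infty$ as $f\downarrow0$, so it attains its minimum on $[0,T_1]\times\{f>0\}$ for each $T_1$. By (a), its inward normal derivative on $\partial\D$ is at most $-1$, so the minimum is not on $\partial\D$. At an interior minimum with $T>0$ we would have
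\[
-C\ge\partial_Tu=\mathfrak F[u]\ge\mathfrak F[\chi_1]>-C.
\]
The minimum is therefore at $T=0$, and $u\ge\chi_1-\sup\chi_1-CT$.

On $\{g>0\}$ we have $\theta=N\kappa$. Since $\kappa$ is a unit vector of $\sigma^*\Gamma$,
\[
h(v,N\kappa+z)^2\ge(N+\langle\kappa,z\rangle)_+^2\ge N^2+2N\langle\kappa,z\rangle+\langle\kappa,z\rangle_+^2 .
\]
Put $\chi_2:=-k\log g-\phi$ and $z:=G^*\nabla\chi_2$. Then $\mathfrak F[\chi_2]\le E-2N\langle\kappa,z\rangle-N^2$, where the function $E$ does not depend on $N$ and
\[
g^2E=k^2\Bigl(\tfrac12|G^*\nabla g|^2-\langle\kappa,-G^*\nabla g\rangle_+^2\Bigr)+\tfrac k2|G^*\nabla g|^2+O(g).
\]
By (c), $E$ is bounded above for large fixed $k$. Also by (c), $\langle\kappa,z\rangle\to+\infty$ as $g\downarrow0$, so $\langle\kappa,z\rangle$ is bounded below. Hence $\mathfrak F[\chi_2]<C-N^2/2$. The preceding argument, applied to a maximum, gives $u\le\chi_2-\inf\chi_2+(C-N^2/2)T$.
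\end{proof}

\subsection{A Characterization of Convex Domains}

We say that the market has \emph{constant correlations} if $G$ and the cone $\sigma(v)^*\Gamma$ do not depend on $v$. This covers the stochastic volatility specification $\sigma(v)=\operatorname{diag}(s_1(v),\dots,s_m(v))\sigma_0$ with $s_i>0$, constant $G$, and $\Gamma=\R^m$ or $\R^m_+$.

\begin{theorem}\label{thm:convex}
Every market on $\D$ with constant correlations has the turnpike property if and only if $\D$ is convex.

More precisely, if $\D$ is not convex, then for any prescribed $F$ and $r$ there is a market that splits, in which $G$ and $\sigma$ are constant and $A=I_n$. One can take either $G=\sigma=I_n$ and a circular cone $\Gamma$, or $\Gamma=\R^m_+$ with suitable $m$ and $d$.
\end{theorem}

Sufficiency rests on the following lemma, which is proved in Appendix~\ref{app:gradient} by the method of Ishii and Lions \cite{IL}; see also \cite{PP}.

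\begin{lemma}\label{lem:gradient}
Let $\D$ be convex, and suppose that $A$ is constant or that $n=1$.
\begin{enumerate}
\item[(i)] Let $w\in C^{1,2}([0,\infty)\times\Db)$ satisfy the Neumann condition and
\[
\bigl|\partial_Tw-\tfrac12\Tr(AD^2w)-B(\nabla w)\bigr|\le b_0+b_1|\nabla w|,
\]
where $B:\R^n\to\R$ is continuous and $b_0,b_1\ge0$. Then
\[
\|\nabla w(T,\cdot)\|_\infty\le C\bigl(b_0+e^{-\gamma T}\|\nabla w(0,\cdot)\|_\infty\bigr),
\]
where $C,\gamma>0$ depend only on $\delta$, $b_1$, and $\operatorname{diam}\D$.
\item[(ii)] If $\nabla u$ is bounded on $[0,\infty)\times\Db$, the market has the turnpike property.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
With constant correlations, $Q$ does not depend on $v$. If $\D$ is convex, then \eqref{eq:Q} and Lemma~\ref{lem:gradient}(i) with $B=Q$ bound $\nabla u$, and part (ii) applies.

Now let $\D$ be nonconvex. We verify the hypotheses of Proposition~\ref{prop:split}, first with $G=\sigma=I_n$.

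\medskip\noindent\textbf{Step 1. Choice of a direction.}
Some segment with endpoints in $\D$ meets $\partial\D$. Translate a meeting point to the origin and put $\nu:=\nabla\phi(0)$. One endpoint satisfies $\langle v,\nu\rangle\le0$, and $\D$ is open, so $\min_{\Db}\langle v,\nu\rangle<0$. By Sard's theorem we can choose a level $c_0$ with $\min_{\Db}\langle v,\nu\rangle<c_0<0$ such that
\begin{equation}\label{eq:sard}
\nabla\phi\ne\nu\quad\text{on }\partial\D\cap\{\langle v,\nu\rangle=c_0\}.
\end{equation}

\medskip\noindent\textbf{Step 2. The first region and the cone.}
On $\Db$, the function $\phi$ is comparable to the distance to $\partial\D$. Hence $|\nabla\phi|\le1+K\phi$ there for some $K>0$. Define
\[
f(v):=c_0-\langle v,\nu\rangle+\frac{1-e^{-K\phi(v)}}K,\qquad \nabla f=-\nu+e^{-K\phi}\nabla\phi .
\]
Then $f(0)<0$, and $f$ is positive where $\langle v,\nu\rangle$ is minimal. On $\partial\D$ we have $\langle\nabla f,\nabla\phi\rangle=1-\langle\nu,\nabla\phi\rangle\ge0$.

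In $\D$ we have $e^{-K\phi}|\nabla\phi|<1$, and so $\langle\nabla f,\nu\rangle<0$. By \eqref{eq:sard}, the last inequality also holds on $\partial\D\cap\{f=0\}$. By compactness there is $\beta\in(0,\pi/4)$ such that $\angle(\nabla f,\nu)>\pi/2+\beta$ on $\{f=0\}$. Let
\[
\Gamma:=\{k\in\R^n:\ \langle k,\nu\rangle\ge|k|\cos(\pi/4+\beta)\}.
\]
On $\{f=0\}$, every nonzero element of $\Gamma$ makes an angle larger than $\pi/4$ with $\nabla f$. This is (b).

\medskip\noindent\textbf{Step 3. The second region.}
Choose $C_0$ such that $|\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle|\le C_0|x-y|^2$ for $x,y\in\Db$. For small $s>0$ put
\[
g(v):=s^2\bigl(1+2C_0\phi(v)\bigr)-|v|^2 .
\]
Then $g(0)>0$ and $|v|=O(s)$ on $\{g\ge0\}$, so this set is disjoint from $\{f\ge0\}$. On $\partial\D\cap\{g>0\}$ we have $|v|<s$ and $|\langle v,\nabla\phi(v)\rangle|\le C_0|v|^2$. Hence
\[
\langle\nabla g,\nabla\phi\rangle=2C_0s^2-2\langle v,\nabla\phi\rangle\ge0,
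\]
which completes (a).

On $\{g=0\}$ we have $|v|\ge s$, $-\nabla g=2v+O(s^2)$, and $\langle v,\nu\rangle\ge-C_0|v|^2$. Thus, for small $s$,
\[
\angle(-\nabla g,\nu)\le\pi/2+O(s)<\pi/2+\beta .
\]
It follows that on $\{g=0\}$ the projection $\Pi_\Gamma(-\nabla g)$ is nonzero and makes an angle smaller than $\pi/4$ with $-\nabla g$. The map $\xi_0:=\Pi_\Gamma(-\nabla g)+g\nu$ is Lipschitz on $\{g\ge0\}$ and takes values in the convex cone $\Gamma$. It does not vanish on $\{g>0\}$ either, since $\langle\xi_0,\nu\rangle\ge g$. This is (c), and the first version follows.

\medskip\noindent\textbf{Step 4. The long-only version.}
Let $\eta_1,\dots,\eta_m$ be a Lipschitz partition of unity on $\{g\ge0\}$, with $\eta_j$ supported within distance $\varepsilon$ of a point $v_j\in\{g\ge0\}$. Take $d=n+m$ and $G=(I_n,0)$, and define the constant matrix $\sigma$ by
\[
\sigma^*\xi:=\Bigl(\sum_j\xi_j\,\xi_0(v_j),\ \varepsilon\xi\Bigr)\in\R^n\times\R^m .
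\]
Then $\sigma\sigma^*\ge\varepsilon^2I_m$. For $\xi\in\R^m_+$, the first component lies in the circular cone. Hence $h(v,G^*\nabla f)$ has not increased, and (b) still holds. The map $\eta=(\eta_1,\dots,\eta_m)$ takes values in $\R^m_+\setminus\{0\}$, and $\sigma^*\eta=(\xi_0,0)+O(\varepsilon)$ uniformly. So (c) holds with $\eta$ in place of $\xi_0$ when $\varepsilon$ is small.
\end{proof}

\begin{remark}
Convexity does not help when correlations vary, even for reflected Ornstein--Uhlenbeck factors on a ball, the class used for computation in \cite{HSZ}. Take the unit ball with $n\ge2$, any $F$, $G=I_n$, one stock, and $\Gamma=\R_+$. For $0<\varepsilon<\pi/4$ and $0<c_0<\sin\varepsilon$, put
\[
f(v):=\frac{2v_1}{1+|v|^2}-c_0,\qquad g(v):=f(-v).
\]
Both normal derivatives vanish on the sphere. On $\{f=0\}$, the gradient $\nabla f$ is a positive multiple of $e_1-c_0v$, so its angle with $e_1$ is less than $\varepsilon$. The same is true of $-\nabla g$ on $\{g=0\}$. Proposition~\ref{prop:split} thus applies whenever $\sigma(v)^*$ makes the angle $\pi/4+\varepsilon$ with $e_1$ on $\{f\ge0\}$ and the angle $\pi/4-\varepsilon$ on $\{g\ge0\}$. Such a $\sigma$ can be smooth and uniformly within $\varepsilon$ of a constant unit vector.
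\end{remark}

\section{One Factor with State-Dependent Correlations}

In this section $n=1$ and $\D=(0,L)$, and the state is written $x$. The dimensions $d,m$ and the closed cone $\Gamma$ are arbitrary. Put
\[
\rho_\pm(x):=\rho(x,\pm1),\qquad a_\pm:=1-2\rho_\pm^2 .
\]

\subsection{The Generalized Ergodic Problem}

The derivative $u_x$ need not stay bounded, so we pass to the Pr\"ufer angle $\psi_T(x):=\arctan u_x(T,x)$. For $|\psi|\le\pi/2$ define
\[
\Phi(x,\psi,\lambda):=\frac2{A}\Bigl[(\lambda-2r)\cos^2\psi-F\sin\psi\cos\psi+h(x,\theta\cos\psi+G^*\sin\psi)^2\Bigr]-\sin^2\psi .
\]
For $|\psi|<\pi/2$ this equals $2A^{-1}\cos^2\psi\,[\lambda-H(x,\tan\psi)]$. Hence \eqref{eq:pde} becomes
\begin{equation}\label{eq:angle}
\psi_T'=\Phi(x,\psi_T,\partial_Tu),\qquad\psi_T(0)=\psi_T(L)=0 .
\end{equation}
The function $\Phi$ is Lipschitz for bounded $\lambda$. It is strictly increasing in $\lambda$ when $|\psi|<\pi/2$, whereas
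\begin{equation}\label{eq:pole}
\Phi(x,\pm\pi/2,\lambda)=-a_\pm(x)\quad\text{for every }\lambda .
\end{equation}

\begin{definition}\label{def:gen}
Let $\psi\in C^1([0,L];[-\pi/2,\pi/2])$ satisfy $\psi(0)=\psi(L)=0$. Write $S_\pm:=\{\psi=\pm\pi/2\}$, $S:=S_+\cup S_-$, and $\mathcal R:=[0,L]\setminus S$, and let $\lambda:\mathcal R\to\R$ be bounded. The pair $(\psi,\lambda)$ solves the \emph{generalized ergodic problem} if:
\begin{enumerate}
\item[(a)] $\psi'=\Phi(x,\psi,\lambda(x))$ on $[0,L]$, where on $S$ the right side is given by \eqref{eq:pole};
\item[(b)] for $x<y$ in $\mathcal R$, we have $\lambda(x)\le\lambda(y)$ if $[x,y]\cap S_-=\emptyset$, and $\lambda(x)\ge\lambda(y)$ if $[x,y]\cap S_+=\emptyset$.
\end{enumerate}
\end{definition}

Thus $\lambda$ is constant on each component of $\mathcal R$, and there $p=\tan\psi$ solves the usual ergodic equation $\frac12Ap'+H(x,p)=\lambda$. From left to right, $\lambda$ may rise only where $p=+\infty$ and fall only where $p=-\infty$.

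\begin{theorem}\label{thm:one}
The generalized ergodic problem has exactly one solution $(\psi,\lambda)$. As $T\to\infty$,
\[
\arctan u_x(T,\cdot)\to\psi\ \text{ uniformly on }[0,L],\qquad
\frac{u(T,\cdot)}T\to\lambda\ \text{ locally uniformly on }\mathcal R .
\]
Moreover, $S_\pm\subset\{\rho_\pm=1/\sqrt2\}$, and the turnpike property holds if and only if $S=\emptyset$.
\end{theorem}

The proof is given in Appendix~\ref{app:one}.

\begin{corollary}\label{cor:criterion}
Fix $F,G,r,\sigma,\Gamma$. The turnpike property holds for every Lipschitz $\widetilde\mu$ if and only if there are no points $x<y$ with
\begin{equation}\label{eq:cross}
\rho_+(x)>\frac1{\sqrt2}>\rho_+(y)\qquad\text{or}\qquad\rho_-(x)<\frac1{\sqrt2}<\rho_-(y).
\end{equation}
If such points exist, the market splits for some $\widetilde\mu$.
\end{corollary}

\begin{proof}
Suppose that $c\in S_+$. By \eqref{eq:pole}, the nonnegative function $q:=\pi/2-\psi$ satisfies $|q'-a_+|\le Cq$, with $q(c)=0$ and $q(0)=q(L)=\pi/2$. Gronwall's inequality rules out $a_+\ge0$ on $[0,c]$, and it rules out $a_+\le0$ on $[c,L]$. This gives the first alternative in \eqref{eq:cross}. If $c\in S_-$, the same argument with $q:=\pi/2+\psi$ and $|q'+a_-|\le Cq$ gives the second. So $S$ is empty unless \eqref{eq:cross} holds for some $x<y$.

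Conversely, assume the first alternative. By continuity we may take $0<x<y<L$. Proposition~\ref{prop:split} applies with $g(v)=x^2-v^2$, $f(v)=(L-y)^2-(L-v)^2$, and a constant portfolio $\xi_0$ attaining $\rho_+(x)$. For the second alternative, exchange $f$ and $g$ and let $\xi_0$ attain $\rho_-(y)$.
\end{proof}

\subsection{The Hedging Demand at a Jump}

We state the result for $S_+$. The case of $S_-$ follows by the change of variable $x\mapsto L-x$.

\begin{theorem}\label{thm:layer}
Let $c\in S_+$, and suppose that $\rho_+$ is differentiable at $c$ with $\alpha:=-2\sqrt2\,\rho_+'(c)>0$. Then $c$ is isolated in $S$. Suppose also that $\Delta:=\lambda(c+)-\lambda(c-)>0$, and put $\omega:=2\pi/(\alpha\Delta)$. Then, locally uniformly in $y\in\R$,
\begin{align*}
\lim_{T\to\infty}\frac1{T^2}\,u_x\Bigl(T,c+\frac yT\Bigr)&=\frac\Delta\pi\,\frac{\omega}{\omega^2+y^2},\\
\lim_{T\to\infty}\frac1T\,u\Bigl(T,c+\frac yT\Bigr)&=\frac{\lambda(c-)+\lambda(c+)}2+\frac\Delta\pi\arctan\frac y\omega .
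\end{align*}
\end{theorem}

\begin{proof}
We have $a_+(c+s)=\alpha s+o(s)$, so $c$ is isolated in $S$ by Theorem~\ref{thm:one}. The same theorem gives $s_0,T_0>0$ such that $u_x(T,c+s)\ge1$ for $|s|\le s_0$ and $T\ge T_0$, and it gives $\varepsilon_T:=1/u_x(T,c)\to0$.

By \eqref{eq:Q} and $|\partial_Tu|\le M$, the function $q_T(s):=1/u_x(T,c+s)$ satisfies $q_T'=a_+(c+s)+\beta_T(s)q_T$ with $|\beta_T|\le C$ uniformly in $T$. Therefore
\[
q_T(s)=\varepsilon_T\,e^{\int_0^s\beta_T}+\int_0^se^{\int_t^s\beta_T}a_+(c+t)\dd t .
\]
For each $\eta\in(0,1)$ we can thus choose $s_\eta\in(0,s_0]$, with no other point of $S$ within distance $s_\eta$ of $c$, such that
\begin{equation}\label{eq:lorentz}
\frac{1-\eta}{\varepsilon_T+\alpha s^2/2}\le u_x(T,c+s)\le\frac{1+\eta}{\varepsilon_T+\alpha s^2/2},\qquad|s|\le s_\eta,\quad T\ge T_0 .
\end{equation}
The integral of $(\varepsilon_T+\alpha s^2/2)^{-1}$ over $|s|\le s_\eta$ is asymptotic to $\pi\sqrt{2/(\alpha\varepsilon_T)}$. The integral of $u_x(T,c+s)$ is $\Delta T+o(T)$ by Theorem~\ref{thm:one}. Letting $T\to\infty$ and then $\eta\to0$, we obtain
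\[
T^2\varepsilon_T\to\frac{2\pi^2}{\alpha\Delta^2}=\frac{\alpha\omega^2}2 .
\]
Since $2/\alpha=\Delta\omega/\pi$, the first limit follows from \eqref{eq:lorentz}. For the second, integrate \eqref{eq:lorentz} from $-s_\eta$ to $y/T$, use $u(T,c-s_\eta)/T\to\lambda(c-)$, and let $\eta\to0$.
\end{proof}

\begin{remark}
By \cite{HZ}, the optimal portfolio per unit of wealth shortfall is a minimizer in \eqref{eq:inf} with $z=\theta+G^*u_x$. Under the hypotheses of Theorem~\ref{thm:layer}, its volatility at the state $c$ is
\[
h\bigl(c,\theta+G^*u_x(T,c)\bigr)\sim\frac{|G(c)|\,|\rho_+'(c)|\,\Delta^2}{\pi^2}\,T^2 ,
\]
although all market coefficients are bounded. Near $c$, the equation for $u_x$ resembles the one-dimensional Fokker--Planck equation for bosons, and the profile in \eqref{eq:lorentz} is that of a nearly critical Bose--Einstein distribution. For such models at fixed mass, see \cite{CRS,CHR}.
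\end{remark}

\subsection{Solvable Examples}

Take $d=2$, $G=(1,0)$, $r=0$, and one stock with $|\sigma|=1$ and $\widetilde\mu>0$. Let $\sigma_1$ be the first entry of $\sigma$, and let $\Gamma$ be $\R$ or $\R_+$. Wherever $\widetilde\mu+\sigma_1p\ge0$, the ergodic equation reads
\begin{equation}\label{eq:example}
\tfrac12p'+\tfrac12(1-2\sigma_1^2)p^2+(F-2\widetilde\mu\sigma_1)p-\widetilde\mu^2=\lambda .
\end{equation}

\begin{example}
On $(0,\pi)$ let $\sigma=(\sin(x+\frac\pi4),\cos(x+\frac\pi4))$ and
\[
\widetilde\mu=\sqrt{2+\cos x+\sin x\cos x},\qquad F=2\widetilde\mu\sigma_1-\sin2x-\frac{\cos x\,|\cos x|}{1+|\cos x|}.
\]
Put $p=\tan^2x$. The correlation $\sigma_1$ is negative only for $x>3\pi/4$, and there $|\sigma_1p|\le1/\sqrt2\le\widetilde\mu$. So \eqref{eq:example} applies. With $s=\sin x$ and $k=\cos x\neq0$, its left side is
\[
\frac{s(1+s^2)}k-\frac{2s^3}k-(\operatorname{sgn}k-k)-(2+k+sk)=-2-\operatorname{sgn}k .
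\]
Hence $\psi=\arctan(\tan^2x)$ solves the generalized ergodic problem, with $S=S_+=\{\pi/2\}$ and $\alpha=\Delta=2$. Theorems~\ref{thm:one} and~\ref{thm:layer} and formula \eqref{eq:sharpe} give
\[
\lim_{T\to\infty}\frac{\log(1+\SR_T(x)^2)}T=
\begin{cases}3,&x<\pi/2,\\2,&x=\pi/2,\\1,&x>\pi/2,\end{cases}
\qquad\quad u_x\Bigl(T,\frac\pi2\Bigr)\sim\frac{4T^2}{\pi^2}.
\]
\end{example}

\begin{example}
Let $S\subset(0,1)$ be a Cantor set, and let $\lambda:[0,1]\to[-2,-1]$ be continuous, nondecreasing, and locally constant off $S$. Choose a smooth $q\ge0$ on $(0,1)$ that vanishes exactly on $S$, and there to infinite order. Require also that $p:=1/q$ equals $x$ near $0$ and $1-x$ near $1$. Choose a smooth $\sigma_1$ with values in $(0,1)$ such that $a:=1-2\sigma_1^2$ equals $q'$ near $S$. Choose a smooth $\widetilde\mu>0$ with $\widetilde\mu^2=p'/2-\lambda$ near $0$ and $1$. Then \eqref{eq:example} holds off $S$ for
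\[
F:=2\widetilde\mu\sigma_1+q\bigl(\lambda+\widetilde\mu^2-\tfrac12p'-\tfrac12ap^2\bigr).
\]
The second term equals $-ap/2$ near the endpoints and $q(\lambda+\widetilde\mu^2)$ near $S$. It is smooth, because $q$ is flat on $S$ and so $(\lambda q)^{(j)}=\lambda q^{(j)}$ for every $j$.

Theorem~\ref{thm:one}, with $\psi=\arctan p$, gives $u/T\to\lambda$ off $S$. For large $T$, the function $u(T,\cdot)$ is increasing near each point of $S$, so the limit holds on $S$ as well. In this market with $C^\infty$ coefficients, $T^{-1}\log(1+\SR_T^2)$ converges everywhere to the Cantor staircase $-\lambda$.
\end{example}

\section{Concluding Remarks}

Reflection keeps the market coefficients bounded, but it does not make the Riccati equation ergodic. For constant correlations, ergodicity of all markets is equivalent to convexity of the domain. For one factor, the long-run behavior is described by Definition~\ref{def:gen}. Theorem~\ref{thm:layer} also shows what a solver for the martingale integrand may have to resolve at long horizons.

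Several questions remain open. With several factors, we have not shown that $u(T,v)/T$ converges in a market that splits. The counterexamples in Theorem~\ref{thm:convex} use portfolio constraints, and we do not know which domains carry an unconstrained one. For one factor, we have identified the limit at points of $S$ only in Theorem~\ref{thm:layer} and in the examples.

\appendix

\section{Proof of the Gradient Estimate}\label{app:gradient}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
\textbf{Step 1. Proof of (i).}
Put $k:=(2b_1+1)/\delta$, $\varpi(s):=1-e^{-ks}$, and $\gamma:=\frac12\varpi'(\operatorname{diam}\D)$. On $[0,\operatorname{diam}\D]$,
\[
\delta\varpi''+2b_1\varpi'=-\varpi'\le-2\gamma,\qquad 2\gamma s\le\varpi(s)\le\min\{1,ks\}.
\]
Fix any $c_1>\|\nabla w(0,\cdot)\|_\infty/(2\gamma)$ and set $c(T):=b_0/\gamma+c_1e^{-\gamma T}$. It suffices to prove that
\[
w(T,x)-w(T,y)\le c(T)\varpi(|x-y|).
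\]
This holds at $T=0$. If it fails at a time $T_1$, then for all small $\varepsilon>0$ the function
\[
\Theta:=w(T,x)-w(T,y)-c(T)\varpi(|x-y|)+\varepsilon\bigl(\phi(x)+\phi(y)\bigr)
\]
attains its maximum on $[0,T_1]\times\Db^2$ at a point with $T>0$ and $x\ne y$.

If $x\in\partial\D$, convexity gives $\langle y-x,\nabla\phi(x)\rangle\ge0$. The inward derivative of $\Theta$ in $x$ is then at least $\varepsilon$, which is impossible. The same applies to $y$, so both points are interior. With $e:=(x-y)/|x-y|$, both $\nabla w(T,x)$ and $\nabla w(T,y)$ equal $c\varpi'e+O(\varepsilon)$.

If $A$ is constant, write $A=\delta ee^*+\sum_{j=1}^nz_jz_j^*$. The second derivatives of $\Theta$ in the directions $(e,-e)$ and $(z_j,z_j)$ are nonpositive. If $n=1$, use the directions $(1,0)$ and $(0,1)$ instead. Since $\varpi''<0$, in both cases
\[
\tfrac12\Tr(AD^2w)(T,x)-\tfrac12\Tr(AD^2w)(T,y)\le\delta c\varpi''+O(\varepsilon).
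\]
The two values of $B$ differ by $o(1)$ as $\varepsilon\to0$. Hence
\[
0\le\partial_T\Theta\le c\,(\delta\varpi''+2b_1\varpi')+2b_0+\gamma c_1e^{-\gamma T}+o(1)\le-\gamma c_1e^{-\gamma T_1}+o(1),
\]
which is a contradiction.

\medskip\noindent\textbf{Step 2. Proof of (ii).}
For $s\ge0$ put $w_s(T,\cdot):=u(T+s,\cdot)-u(T,\cdot)$. Since $\nabla u$ is bounded, $w_s$ solves a linear Neumann problem whose drift is bounded uniformly in $s$ and $T$. Part (i) with $B=0$ and $b_0=0$ gives $\|\nabla w_s(T,\cdot)\|_\infty\le Ce^{-\gamma T}$, uniformly in $s$.

By the maximum principle, the ranges of $w_s(T,\cdot)$ are nested intervals, and so they shrink to a point $\ell(s)$. The function $\ell$ is additive and $|\ell(s)|\le Ms$, so $\ell(s)=\lambda s$ for some $\lambda$. Thus $\|w_s(T,\cdot)-\lambda s\|_{C^1}\le Ce^{-\gamma T}$ for all $s$. This says that $u(T,\cdot)-\lambda T$ is Cauchy in $C^1(\Db)$ at an exponential rate.
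\end{proof}

\section{Proof of the One-Factor Convergence Theorem}\label{app:one}

Consider Lipschitz functions $\psi:[0,L]\to[-\pi/2,\pi/2]$ that vanish at $0$ and $L$. Call $\psi$ a \emph{subsolution} if, on every interval on which $\psi>-\pi/2$, it satisfies $\psi'=\Phi(x,\psi,\lambda(x))$ a.e.\ for some bounded nondecreasing function $\lambda$. Call it a \emph{supersolution} if the same holds with a bounded nonincreasing $\lambda$ on every interval on which $\psi<\pi/2$.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\textbf{Step 1. Comparison and uniqueness.}
Let $\psi_1$ be a subsolution and $\psi_2$ a supersolution. We claim that $\psi_1\le\psi_2$. Otherwise, let $(x_1,x_2)$ be a component of the set where $w:=\psi_1-\psi_2>0$. Then $w(x_1)=w(x_2)=0$. On this interval $\psi_1>-\pi/2$ and $\psi_2<\pi/2$, so the corresponding functions $\lambda_1,\lambda_2$ exist and $\lambda_1-\lambda_2$ is nondecreasing.

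Fix $x_0\in(x_1,x_2)$. If $\lambda_1(x_0)\le\lambda_2(x_0)$, then $w'\le Cw$ a.e.\ on $(x_1,x_0)$. If not, then $w'\ge-Cw$ a.e.\ on $(x_0,x_2)$. In both cases Gronwall's inequality gives $w(x_0)\le0$, a contradiction.

A solution in the sense of Definition~\ref{def:gen} is both a subsolution and a supersolution: by \eqref{eq:pole}, we may extend $\lambda$ monotonically to the points of $S$ in each relevant interval. So $\psi$ is unique, and the equation then determines $\lambda$ on $\mathcal R$.

\medskip\noindent\textbf{Step 2. Compactness.}
Let $\mathcal K$ be the set of functions of the kind considered above that satisfy
\begin{equation}\label{eq:class}
\Phi(x,\psi,-M)\le\psi'\le\Phi(x,\psi,M)\quad\text{a.e.}
\end{equation}
This set is equi-Lipschitz and closed under finite maxima and minima. It is also closed under uniform limits, as the integrated form of \eqref{eq:class} shows. By \eqref{eq:angle} and Proposition~\ref{prop:basic}, it contains every $\psi_T$. Hence it contains
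\[
\overline\psi:=\limsup_{T\to\infty}\psi_T,\qquad\underline\psi:=\liminf_{T\to\infty}\psi_T .
\]

The map $(T,x)\mapsto\psi_T(x)$ is uniformly continuous. Indeed, suppose that $\psi_T(x)-\psi_{T'}(x)=b>0$. The difference is then at least $b/2$ on an interval $J$ of length at least $b/C$. Since $\tan'\ge1$,
\[
\frac{b^2}{2C}\le\int_J\bigl(u_x(T,y)-u_x(T',y)\bigr)\dd y\le2M|T-T'| .
\]

\medskip\noindent\textbf{Step 3. The upper limit is a subsolution.}
Let $\mathcal P$ be the set of points of $(0,L)$ at which $\overline\psi$ is differentiable and $|\overline\psi|<\pi/2$. On $\mathcal P$, define $\overline\lambda\in[-M,M]$ by $\overline\psi'=\Phi(x,\overline\psi,\overline\lambda)$. We claim that
\begin{equation}\label{eq:mono}
\overline\lambda(x_1)\le\overline\lambda(x_2)\quad\text{if }x_1<x_2\text{ lie in }\mathcal P\text{ and }\overline\psi>-\pi/2\text{ on }[x_1,x_2].
\end{equation}
This suffices. On an interval where $\overline\psi>-\pi/2$, we can then extend $\overline\lambda$ monotonically. The equation holds a.e.\ on $\{\overline\psi=\pi/2\}$ too, because the two bounds in \eqref{eq:class} coincide there.

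Suppose that \eqref{eq:mono} fails. Choose an affine function $\ell$ of slope $-\varepsilon<0$ with $\ell(x_1)<\overline\lambda(x_1)$ and $\ell(x_2)>\overline\lambda(x_2)$. Extend $\Phi$ by the value $-a_\pm(x)$ for $\pm\psi\ge\pi/2$, and let $\eta_s$ solve
\[
\eta_s'=\Phi(x,\eta_s,\ell(x))\ \text{ on }[x_1,x_2],\qquad\eta_s(x_1)=s .
\]
The right side is bounded and Lipschitz, so $\eta_s$ is continuous and increasing in $s\in\R$. Let $s_0$ be the smallest $s$ such that $\eta_s\ge\overline\psi$ on $[x_1,x_2]$.

There is no contact at $x_1$, since contact would give $\eta_{s_0}'(x_1)<\overline\psi'(x_1)$. There is none at $x_2$, since it would give $\eta_{s_0}'(x_2)>\overline\psi'(x_2)$. For $s$ slightly below $s_0$, the function $\eta:=\eta_s$ therefore satisfies
\[
\eta>-\pi/2\ \text{ on }[x_1,x_2],\qquad\eta(x_i)>\overline\psi(x_i)\ \ (i=1,2),\qquad\eta(x_0)<\overline\psi(x_0)
\]
for some $x_0\in(x_1,x_2)$.

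We now use the $L^1$ contraction argument for scalar conservation laws, applied to $u_x$. Put
\[
E_T:=\{x\in[x_1,x_2]:\psi_T(x)>\eta(x)\},\qquad I(T):=\int_{E_T}\bigl(u_x(T,x)-\tan\eta(x)\bigr)\dd x .
\]
On the closure of $E_T$ we have $|\eta|<\pi/2$, so $0\le I(T)<\infty$. For $T$ larger than some $T_0$, we have $\psi_T<\eta$ at $x_1$ and $x_2$. Each component $(y_1,y_2)$ of $E_T$ then has $\psi_T=\eta$ at both ends, with $\psi_T'(y_1)\ge\eta'(y_1)$ and $\psi_T'(y_2)\le\eta'(y_2)$. By \eqref{eq:angle} and the strict monotonicity of $\Phi$ in $\lambda$,
\[
\int_{y_1}^{y_2}\partial_Tu_x\dd x=\partial_Tu(T,y_2)-\partial_Tu(T,y_1)\le\ell(y_2)-\ell(y_1)=-\varepsilon(y_2-y_1).
\]
Note that $I(T)$ is the integral of $(u_x-\tan\eta)_+$ over the fixed set $\{\eta<\pi/2\}$. Differentiating the integrand in time and using Fubini's theorem, we get
\[
I(T)-I(T_0)=\int_{T_0}^T\!\int_{E_t}\partial_Tu_x(t,x)\dd x\dd t\le-\varepsilon\int_{T_0}^T|E_t|\dd t .
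\]
Hence $\int_{T_0}^\infty|E_t|\dd t<\infty$.

On the other hand, $\psi_{T_j}(x_0)-\eta(x_0)$ is bounded below by a positive constant along some sequence $T_j\to\infty$. By Step~2, $E_t$ contains a fixed neighborhood of $x_0$ for all $t$ within a fixed distance of any $T_j$. The integral is therefore infinite. This contradiction proves \eqref{eq:mono}.

\medskip\noindent\textbf{Step 4. Identification of the limit.}
Apply Step~3 to $-u$, with $\Phi$ replaced by $-\Phi(x,-\psi,-\lambda)$. It shows that $\underline\psi$ is a supersolution. By Step~1, $\overline\psi=\underline\psi=:\psi$, and the convergence is uniform because $\mathcal K$ is equi-Lipschitz.

On each component of $\mathcal R$, the function $\overline\lambda$ is both nondecreasing and nonincreasing, so it equals a constant a.e. These constants define $\lambda$, and Definition~\ref{def:gen}(b) follows from \eqref{eq:mono} and its counterpart for $\underline\psi$. The function $\lambda\cos^2\psi$, extended by zero to $S$, is continuous. Hence $\psi\in C^1$, and Definition~\ref{def:gen}(a) holds everywhere. Points of $S_\pm$ are interior extrema of $\psi$, so \eqref{eq:pole} gives $a_\pm=0$ there.

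Let $J=[y_1,y_2]\subset\mathcal R$ with $y_1<y_2$. On $J$ we have $u_x\to\tan\psi$ uniformly, and therefore
\[
\frac{\mathrm d}{\mathrm dT}\int_J\frac{2u}A\dd x=u_x(T,y_2)-u_x(T,y_1)+\int_J\frac{2H(x,u_x)}A\dd x\ \longrightarrow\ \int_J\frac{2\lambda}A\dd x .
\]
The oscillation of $u(T,\cdot)$ on $J$ stays bounded, so $u/T\to\lambda$ uniformly on $J$.

Finally, $S=\emptyset$ if and only if $u_x$ is bounded on $[0,\infty)\times[0,L]$. By Lemma~\ref{lem:gradient}(ii), this is equivalent to the turnpike property.
\end{proof}

\end{document}
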